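# Efficient Uncertainty Quantification for Random Low-tubal-rank Tensors under Deterministic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatiotemporal data are seldom missing at random, yet the existing confidence intervals for low-tubal-rank tensors require uniform random sampling. We develop inference for a fixed observation pattern. The pattern must admit moderate balancing weights and a rapidly mixing random walk. The tensor has uniformly random singular tensors and rank $r$ at every frequency. The noise is Gaussian, with level known up to a factor of two. Using one convex program and polynomially many Newton steps, we construct an estimator whose linear forms are asymptotically normal with the Cramér–Rao variance, together with consistent standard errors. When the weight ratio and the mixing time are polylogarithmic, the required sample size is within a polylogarithmic factor of the number of parameters. If, in addition, $r$ is bounded and the singular values vary smoothly with frequency, the signal must exceed the spectral noise level only by a polylogarithmic factor. Arbitrary spectra cost a further factor $\sqrt{d_3}$, where $d_3$ is the number of frames. The results cover idealized networks of fixed receivers on a rotating Earth, even when all receivers lie on one continent.

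**Key words.** Deterministic sampling, tubal rank, asymptotic efficiency, confidence interval, moment method.

**MSC codes.** 62F12, 62F25, 15A83, 60B20.

## 1 Introduction

### 1.1 Background and motivation

The low-tubal-rank model [10, 18] describes a sequence of images whose spatial structure has low rank at each temporal frequency. Shang, Li and Chen [14] gave the first confidence intervals for this model, extending matrix methods [8, 17]; see [12] for the Tucker model. They assume uniform random sampling and an entrywise accurate initial estimator, and they leave realistic missingness mechanisms as an open problem.

Their application shows what is at stake. Total electron content (TEC) is measured by ground receivers and mapped in latitude and local time. The receivers are fixed and the Earth rotates, so an ocean is a large gap that crosses the map once a day. Each entry is observed with probability zero or one. There is no sampling probability to divide by, and a debiasing step has no sampling randomness to average over.

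For matrices with non-random missingness, inference is available when large blocks are fully observed [1, 9]. For general deterministic patterns, the recovery guarantees in [2, 3, 11] need a large spectral gap and a degree at least quadratic in the rank. The deterministic tubal-rank theorem of [15] needs nearly all of every horizontal and lateral slice. These recovery results provide no distributional theory.

### 1.2 Our contributions

We prove that efficient inference does not require random sampling. Under the assumptions summarized in the abstract, Theorem 3.1 gives asymptotically exact intervals for every deterministic linear form. It needs no initial estimator, no bound on the condition number, and no sparsity or alignment condition on the form.

Theorem 3.2 determines the cost of a gap. To first order, the variance of an imputed entry depends on the pattern only through the numbers of observations in its horizontal and lateral slices.

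Our assumptions on the factors and the noise are stronger than those of [14]. Example 4.2 shows that incoherence alone cannot suffice for deterministic patterns.

The main technical tool is a moment bound that controls, to logarithmic order, the nonlinear expansion of least squares on a fixed pattern. Three ingredients come from earlier work:

- Least-squares dual certificates and their analysis by moments are due to Candès and Recht [4] and Candès and Tao [5].
- Identifying a noisy convex solution with a nonconvex stationary point follows Chen, Chi, Fan, Ma and Yan [7].
- Removing bias by adding imaginary noise is due to Stefanski [16]; see also [13].

### 1.3 Paper organization

Section 2 gives the model, Section 3 the method and the theorems, and Section 4 the application to receiver networks. The proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Tensor tubal rank and notations

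The third index of a $d_1\times d_2\times d_3$ tensor runs over $\mathbb Z_{d_3}$. Put
$$\mathsf X=[d_1]\times\mathbb Z_{d_3},\qquad \mathsf Y=[d_2]\times\mathbb Z_{d_3},\qquad \mathsf V=\mathsf X\sqcup\mathsf Y .$$
The matrix $\operatorname{bcirc}(\mathcal X)$ has entry $\mathcal X(i,j,k-l)$ in row $(i,k)\in\mathsf X$ and column $(j,l)\in\mathsf Y$. The t-product and the transpose $\dagger$ correspond to the product and transpose of these matrices.

Let $\boldsymbol X^{(t)}$ be the slices of the unnormalized Fourier transform along the third mode, and let $\|\mathcal X\|_{\rm TNN}=d_3^{-1}\sum_t\|\boldsymbol X^{(t)}\|_*$. Let $\mathfrak M_r$ be the manifold of real, or complex, tensors all of whose Fourier slices have rank $r$. Throughout,
$$d=d_1\vee d_2,\qquad N=|\mathsf V|=(d_1+d_2)d_3,\qquad L=\log N .$$

### 2.2 Model set-up

We observe $Y_\omega=\mathcal T(\omega)+\xi_\omega$ for $\omega$ in a deterministic set $\Omega$. Let $n=|\Omega|$ and $p=n/(d_1d_2d_3)$.

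A *balancing weight* is a nonnegative tensor $w$, supported on $\Omega$, whose average over every horizontal and every lateral slice is $1$. Write $w_{xy}$ for the entries of $\operatorname{bcirc}(w)$. They define a random walk on $\mathsf V$ with $P_{xy}=w_{xy}/|\mathsf Y|$ and $P_{yx}=w_{xy}/|\mathsf X|$. Let $J$ be the corresponding walk for $w\equiv1$.

**Assumption 2.1 (pattern).** A balancing weight $w$ and a number $K\ge1$ are known such that $K^{-1}\le pw\le K$ on $\Omega$ and, for some $k\le K$,
$$\max_v\sum_{v'}\big|(P^k-J^k)_{vv'}\big|\le\tfrac12 .$$

If the horizontal slices have equal counts, and so do the lateral slices, then $1_\Omega/p$ is a balancing weight. If $\|P-J\|\le1-\gamma$ in $L^2$ of the stationary law, Cauchy–Schwarz gives the mixing condition with $k=O(L/\gamma)$. Thus any constant spectral gap is enough.

**Assumption 2.2 (factors).** $\mathcal T=\mathcal U\mathcal S\mathcal V^\dagger$, where
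$$\mathcal U=\mathcal A(\mathcal A^\dagger\mathcal A)^{-1/2},\qquad \mathcal V=\mathcal B(\mathcal B^\dagger\mathcal B)^{-1/2}.$$
Here $\mathcal A\in\mathbb R^{d_1\times r\times d_3}$ and $\mathcal B\in\mathbb R^{d_2\times r\times d_3}$ have independent standard Gaussian entries. The real f-diagonal tensor $\mathcal S$ is deterministic, and its Fourier slices have positive diagonal entries $\lambda_1(t),\dots,\lambda_r(t)$.

This is the tubal version of the random orthogonal model of [4].

**Assumption 2.3 (noise).** The $\xi_\omega$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the factors. A number $\sigma_0\in[\sigma/2,2\sigma]$ is known.

## 3 Methodology and theoretical properties

### 3.1 Estimating linear forms

Let $\mathcal M\neq0$ be a real deterministic tensor. The target is $\langle\mathcal T,\mathcal M\rangle$.

**Algorithm 1.**

1. *Convex fit.* With $\mu=(KL)^{C_1}\sigma_0d_3\sqrt{d_1d_2d/n}$, minimize
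$$\tfrac12\sum_{\omega\in\Omega}w(\omega)\big(\mathcal X(\omega)-Y_\omega\big)^2+\mu\|\mathcal X\|_{\rm TNN}.$$
Read off $r$ from the solution.
2. *Removing the penalty and the weights.* Replace $w$ by $w_\theta=(1-\theta)w+\theta1_\Omega/p$ and $\mu$ by $\mu_\theta=(1-\theta)\mu$. Follow the stationary point on $\mathfrak M_r$ from $\theta=0$ to $\theta=1$.
3. *Imaginary noise.* Draw independent $\zeta_\omega\sim\mathcal N(0,1)$. For $\tau$ from $0$ to $4\sigma_0$, follow the complex stationary point $\mathcal X_\tau\in\mathfrak M_r$ of
$$\mathrm{RSS}_\tau(\mathcal X)=\sum_{\omega\in\Omega}\big(Y_\omega+\mathrm i\tau\zeta_\omega-\mathcal X(\omega)\big)^2 .$$
These are squares, not squared moduli.
4. *Output.* Let $\widehat\sigma$ be the root of $\operatorname{Re}\mathrm{RSS}_\tau(\mathcal X_\tau)$ in $[\sigma_0/4,4\sigma_0]$. Return
$$\widehat{\mathcal T}=\operatorname{Re}\mathcal X_{\widehat\sigma},\qquad \widehat v_{\mathcal M}=\widehat\sigma^2\sum_{\omega\in\Omega}\Big|\frac{\partial\langle\mathcal X_\tau,\mathcal M\rangle}{\partial Y_\omega}\Big|^2_{\tau=\widehat\sigma}.$$

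The derivative in step 4 takes one linear solve.

To see why step 3 works, note that $\xi+\mathrm i\sigma\zeta$ is invariant in law under rotations of the complex plane. Every nonconstant term in the Taylor expansion of the fit therefore has mean zero. The linear term in $\zeta$ is purely imaginary, so it adds no variance to the real part.

### 3.2 Asymptotic normality of the estimator

Define the spectral noise level and a measure of inverse signal strength by
$$\lambda_\xi=\sigma d_3\sqrt{\frac{d_1d_2d}{n}},\qquad \Lambda=\sum_{a,b=1}^r\ \sum_{k\in\mathbb Z_{d_3}}\Big|\frac1{d_3}\sum_t\frac{e^{2\pi\mathrm itk/d_3}}{\lambda_a(t)+\lambda_b(t)}\Big| .$$

**Assumption 3.1 (sample size and signal-to-noise ratio).**
$$n\ge (KL)^{C_0}\,r\,d\,d_3,\qquad \Lambda\lambda_\xi\le (KL)^{-C_0}.$$

For comparison, $\mathfrak M_r$ has dimension $rd_3(d_1+d_2-r)$. With $\lambda_{\min}=\min_{a,t}\lambda_a(t)$, Parseval's identity gives
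$$\frac1{2\lambda_{\min}}\le\Lambda\le \frac{r^2\sqrt{d_3}}{2\lambda_{\min}} .$$
If $|\log\lambda_a(t+1)-\log\lambda_a(t)|\le\beta/d_3$ for all $a,t$, then
$$\Lambda\le Cr^2\sqrt{1+\beta}/\lambda_{\min}.$$
To see this, split the sum at $|k|=1+\beta$ and apply Parseval's identity to the function and to its first difference.

For smooth spectra and bounded $r$, the requirement is thus $\lambda_{\min}\ge\lambda_\xi(KL)^C$. Under uniform sampling with $d_1\asymp d_2$, the normal limit in [14] requires $\lambda_{\min}\gg\sqrt{d_3}\,\lambda_\xi L$.

Let $\mathbb T$ be the tangent space of $\mathfrak M_r$ at $\mathcal T$. The Cramér–Rao bound for the given pattern is
$$v_{\mathcal M}=\sigma^2\big\langle P_{\mathbb T}\mathcal M,\ (P_{\mathbb T}P_\Omega P_{\mathbb T})^{-1}P_{\mathbb T}\mathcal M\big\rangle .$$

**Theorem 3.1 (efficient inference).** There are absolute constants $C_0,C_1$ with the following property. Consider any sequence of problems with $N\to\infty$ satisfying Assumptions 2.1–2.3 and 3.1, and any deterministic $\mathcal M\ne0$.

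(a) With probability tending to one, Algorithm 1 is well defined, its convex program has a unique solution, this solution lies in $\mathfrak M_r$, and the continuation takes $N^{O(1)}$ Newton steps.

(b) In probability,
$$\sup_x\Big|\mathbb P\Big(\frac{\langle\widehat{\mathcal T}-\mathcal T,\mathcal M\rangle}{\sqrt{v_{\mathcal M}}}\le x\ \Big|\ \mathcal T\Big)-\Phi(x)\Big|\to0 .$$

(c) $\widehat\sigma/\sigma=1+O_P(n^{-1/2})$, and $\widehat v_{\mathcal M}/v_{\mathcal M}\to1$ in probability.

### 3.3 Inferences about linear forms

Slutsky's theorem gives the following.

**Corollary 3.1 (confidence interval).** Under the conditions of Theorem 3.1, the coverage of
$$\langle\widehat{\mathcal T},\mathcal M\rangle\pm z_{1-\alpha/2}\sqrt{\widehat v_{\mathcal M}},$$
conditional on $\mathcal T$, tends to $1-\alpha$ in probability.

Let $n_i$ and $n^j$ be the numbers of observations in horizontal slice $i$ and lateral slice $j$.

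**Theorem 3.2 (the cost of a gap).** Under the same conditions, if $\mathcal M$ is supported on the tube $(i,j,:)$, then
$$v_{\mathcal M}=(1+o_P(1))\,\sigma^2\Big(\frac{d_2d_3}{n_i}\|\mathcal M\mathcal V\|_{\rm F}^2+\frac{d_1d_3}{n^j}\|\mathcal U^\dagger\mathcal M\|_{\rm F}^2\Big).$$
For a single entry, if $rd_3\to\infty$, this equals $(1+o_P(1))\,\sigma^2rd_3\,(1/n_i+1/n^j)$.

With equal slice counts, this is the variance found in [14] for uniform random sampling.

## 4 Application to the TEC sampling geometry

**Example 4.1 (rotating network).** Let $d_2=d_3$, so that the Earth turns by one column per frame. Let $G_i\subset\mathbb Z_{d_3}$ be the receiver longitudes at latitude $i$. Then
$$\Omega=\{(i,j,k):j-k\in G_i\},$$
and $w=d_3/|G_i|$ on $\Omega$ is a balancing weight.

In two steps from $(j,l)\in\mathsf Y$, the walk resamples $j$ uniformly and adds $g'-g$ to $j+l$. Here $g,g'$ are independent and uniform in $G_i$, for a uniformly chosen $i$. Its nonzero, nontrivial eigenvalues are therefore among the numbers
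$$\frac1{d_1}\sum_i\Big|\frac1{|G_i|}\sum_{g\in G_i}e^{2\pi\mathrm itg/d_3}\Big|^2,\qquad t\ne0 .$$
Suppose these are at most $1-\gamma$ and the $|G_i|$ are comparable. Then Assumption 2.1 holds with $K=O(L/\gamma)$. The sample size condition asks for $r(d/d_1)(L/\gamma)^C$ receivers per latitude.

If each $G_i$ is an arc covering a fixed fraction $a$ of the circle, then $\gamma\ge ca^2$. By Hoeffding's inequality, the same holds with probability tending to one for independent random subsets of such arcs, of size at least two, when $d_1/L\to\infty$. So the receivers may all lie on one continent. By Theorem 3.2, an entry in mid-ocean then has, to first order, the same variance as an entry on land in the same tube.

**Example 4.2 (incoherence is not enough).** Let $\mathcal T(i,j,k)=\epsilon_i1\{j-k=g_i\}$ with signs $\epsilon_i$. Each Fourier slice has rank one and entries of modulus one. This tensor is perfectly incoherent and has condition number one. If $g_1\notin G_1$, the data do not depend on $\epsilon_1$. One missing receiver thus prevents recovery under incoherence alone.

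## 5 Conclusion and Discussion

For tensors with random factors and Gaussian noise, a rapidly mixing deterministic pattern supports efficient inference at a nearly minimal sample size. The results are asymptotic, the exponent $C_0$ is not optimized, and no numerical experiments are reported. Non-Gaussian noise, ranks that vary with frequency, and the removal of the factor $\sqrt{d_3}$ for rough spectra are not treated here.

## Appendix A. Preliminaries

**Rescaling.** Put $R=rd_3$, $D=n/(K^2d)\le N$ and $\eta=\sqrt{R/D}$. Multiply the data by a constant so that $\sigma^2=D$. Extend $\xi$ and $\zeta$ independently to all entries.

Represent $\mathcal X$ by $X=\operatorname{bcirc}(\mathcal X)/\sqrt{|\mathsf X||\mathsf Y|}$. Weights are not rescaled and act by the entrywise product $\circ$. Transposes never include conjugation. Write
$$[X,X']=\operatorname{tr}X^\top X',\qquad [X,X']_\Omega=[X,w_1\circ X']=\frac1n\sum_\Omega\mathcal X\mathcal X',$$
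and let $\|\cdot\|_\Omega$ be the corresponding Hermitian seminorm.

In these units the convex objective is proportional to $\frac12[X-Y,w\circ(X-Y)]+\mu\|X\|_*$, with $\mu\asymp(KL)^{C_1}/K$. The quantity $\Lambda$ becomes $\varepsilon:=K\Lambda\lambda_\xi$.

**Constants.** Set
$$m=\lceil C_2L\rceil,\quad m'=\lceil C_3K^3L^2\rceil,\quad \ell=\lceil C_4mm'\rceil,\quad q=\lceil C_5KL\rceil,$$
$$\delta=\ell^{-2},\qquad \Theta_0=(8q\ell)^3/\delta .$$
The constants are chosen large, in the order $C_2,\dots,C_5,C_1,C_0$.

The symbol $\Theta$ denotes $(KL)^C$ for an absolute $C$ that may change from line to line. Since $C_0$ is chosen last, we may assume $\Theta\varepsilon\le1/L$, $\Theta\eta\le1/L$ and $\Theta\le N$. Exponents in crude bounds $N^C$ do not depend on $C_0,\dots,C_5$. "With high probability" means with failure probability at most $N^{-C}$, where $C$ can be made as large as needed through $C_5$.

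**Fields.** A *field* on $\mathsf X$ is a block-circulant $|\mathsf X|\times R$ matrix $F$. We write its rows as $f_x/\sqrt{|\mathsf X|}$, and likewise on $\mathsf Y$. The tensors $\mathcal A,\mathcal B$ give fields $A,B$ with row vectors $g_v$. These satisfy
$$g_{(i,k)}=\Pi^kg_{(i,0)},$$
where $\Pi$ is the cyclic time shift on $\mathbb R^R$ and the $g_{(i,0)}$ are independent standard Gaussian vectors. With $\Sigma_A=A^\top A$ and $\Sigma_B=B^\top B$,
$$U=A\Sigma_A^{-1/2},\qquad V=B\Sigma_B^{-1/2},\qquad T=USV^\top.$$

Let $E_a$ project $\mathbb R^R$ onto its $a$-th tube, and let $\mathcal L(G)=SG+GS$. For block-circulant $G$,
$$\mathcal L^{-1}(G)=\sum_{a,b,k}c_{abk}E_aGE_b\Pi^k,\qquad \sum|c_{abk}|=\varepsilon,\qquad S^{-1}=2\mathcal L^{-1}(I).\tag{A.1}$$
We call $\mathcal L^{-1}$ and multiplication by $S^{-1}$ *core operations*. Their norms are at most $2\varepsilon$.

**A chart.** For $Z\in\mathbb T$, real or complex, put
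$$Z_{11}=U^\top ZV,\quad Z_{21}=(I-UU^\top)ZV,\quad Z_{12}=U^\top Z(I-VV^\top),$$
$$G=(S+Z_{11})^{-1},\qquad Q(Z)=Z_{21}GZ_{12}.$$
By the Schur complement formula, $Z\mapsto T+Z+Q(Z)$ parametrizes the points of $\mathfrak M_r$ within operator distance $c/\varepsilon$ of $T$. Its derivative involves
$$Q'(Z)\dot Z=\dot Z_{21}GZ_{12}+Z_{21}G\dot Z_{12}-Z_{21}G\dot Z_{11}GZ_{12}.\tag{A.2}$$

**The polar factor.** Given $\Delta$ with $\varepsilon\|\Delta\|\le c$, write $\hat U=U+\alpha$ and $\hat V=V+\beta$, and put
$$G_1=\tfrac12(U^\top\Delta\hat V+V^\top\Delta^\top\hat U),\qquad F=\Delta\hat V-\hat UG_1,\qquad F'=\Delta^\top\hat U-\hat VG_1 .$$
Solve by iteration
$$\begin{aligned}\alpha&=(I-UU^\top)FS^{-1}+U\mathcal L^{-1}(U^\top F),\\ \beta&=(I-VV^\top)F'S^{-1}+V\mathcal L^{-1}(V^\top F').\end{aligned}$$
The solution satisfies $U^\top\alpha+V^\top\beta=0$, as well as
$$(T+\Delta)\hat V=\hat U(S+G_1),\qquad (T+\Delta)^\top\hat U=\hat V(S+G_1).$$
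If $T+\Delta$ is real of rank $R$, then $(\hat U;\hat V)$ therefore spans the positive eigenspace of its symmetric dilation. Its polar factor is then
$$\operatorname{sgn}(T+\Delta)=\hat U\big(I+\tfrac12\alpha^\top\alpha+\tfrac12\beta^\top\beta\big)^{-1}\hat V^\top.\tag{A.3}$$
For complex $\Delta$ we take (A.3) as the definition. It is a power series whose part of degree $j$ in $\Delta$ has at most $C^j$ terms, each with $j$ core operations. In particular, its derivative has norm at most $C\varepsilon$, in both operator and Frobenius norm.

## Appendix B. Diagram representation

### B.1 A moment bound

A shift-invariant kernel $W$ on $\mathsf V\times\mathsf V$ is *admissible* if $\sum_{v'}|W_{vv'}|\le1$ and $|W_{vv'}|\le1/D$.

Let $\deg_v\in[K^{-1},K]$ be the average of $w_\theta$ over the slice of $v$, and let $P_\theta$ be the walk with weights $w_\theta$. The following kernels are admissible:

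- the walks $P_\theta$;
- the uniform distributions on either side;
- $K^{-1}\deg\cdot P_\theta$.

A *closed diagram* consists of a rooted tree with $\nu$ nodes, an admissible kernel on each edge, and one or two disjoint cyclic lists of nodes. Nodes receive labels in $\mathsf V$. Consecutive nodes of a list, with labels $v,v'$, are joined by one of two kinds of link:

- a *signal link* $g_v^\top\Gamma g_{v'}$, where $\Gamma$ is a product of matrices $\Pi^k$ and $E_a$;
- a *noise link*, the $(v,v')$ entry of the symmetric dilation of $\operatorname{bcirc}(\xi)$ or $\operatorname{bcirc}(\sigma\zeta)$.

A node between two signal links may be *centered*, meaning that its factor $g_vg_v^\top$ is replaced by $g_vg_v^\top-I$. An empty list has value $\operatorname{tr}\Gamma$.

**Lemma B.1.** Suppose a closed diagram has $u$ centered nodes and $b$ noise links, and $2\nu\eta\le\delta$. Then
$$\sum_{\rm labels}\ \prod_{\rm edges}|W|\ \Big|\mathbb E\prod{\rm links}\Big|\le N^3(1+\delta)^\nu\,\delta^u\,\big((2\nu)^3/\delta\big)^b .$$

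*Proof.* At each uncentered node between two signal links, write $gg^\top=I+(gg^\top-I)$. Choosing $I$ removes the node from its list. Fix one term of this expansion. Suppose it has $s$ listed nodes, $u'$ centered nodes, and $a\le2$ nonempty lists.

*Pairings.* Each listed node has two link ends. Wick's formula pairs the signal ends, never pairing the two ends of a centered node. It also pairs the noise links, matching their ends. There are at most $(2\nu)^{u'+2b}$ pairings. Fix one.

Call two nodes equivalent if they are connected through paired ends. Let $c$ be the number of classes, and put $o=s-c$. No centered node is alone in its class, so $o\ge u'/2$.

The pairing glues the links into $f$ signal loops and $b/2$ noise loops. These are edge-disjoint closed trails in a multigraph with $c$ vertices, $s$ edges and at most $a$ components. Comparing with the dimension of its cycle space gives
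$$f+b/2\le o+a.\tag{B.1}$$

*Time constraints.* The Wick term vanishes unless the spatial index is constant on each class. Each loop also imposes one equation: a signed sum of the time differences along its links has a prescribed value. For signal loops this holds because the trace of $\Pi^h$ times a product of the $E_a$ vanishes unless $h=0$. For noise loops it holds because both links must refer to the same tensor entry. When all equations hold, the term is at most $R^{2-a+f}\sigma^b$.

In each list, the time differences along all links but one are free variables. Discard the at most $a$ loops that contain these exceptional links. The remaining equations involve disjoint sets of free variables. Hence at most a fraction $d_3^{\,a-f-b/2}$ of all time labelings contribute.

*Summation.* Order the nodes so that parents precede children. Call a node *old* if an earlier node lies in its class. There are $o$ old nodes. The Wick term depends on times only through the offset of each old node from the first node of its class.

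Bound the kernel entering each old node by $1/D$, and fix the offsets. Each label is then determined by the labels of non-old nodes that come no later. Sum over these labels in reverse order. Each sum is at most $1$, except that the root gives $N$.

Finally sum over the $d_3^o$ offsets. Using $\sigma^2=D$ and (B.1), the pairing contributes at most
$$N D^{-o}R^{2-a+f}\sigma^b\,d_3^{\,o+a-f-b/2}\le NR^2\eta^{2o-b}.$$
We have $2o-b\ge u'-b$, and $2o-b\ge-4$ by (B.1). Since $R^2\eta^{-4}=D^2\le N^2$, the contribution is at most
$$N^3\eta^{(u'-b)_+}\le N^3(\delta/2\nu)^{u'-b}.$$
Summing over pairings gives $N^3\delta^{u'}((2\nu)^3/\delta)^b$. Summing over the initial expansion proves the lemma. ∎

### B.2 Diagram fields

A *diagram field* is obtained from $g$ by the following operations, with $W$ admissible:

1. multiplication by a matrix $\Gamma$ as above, or by a shift-invariant function of $v$ bounded by $1$;
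2. $(f,f',f'')\mapsto\sum_{v'}W_{vv'}\langle f_v,f'_{v'}\rangle f''_{v'}$;
3. $f\mapsto\sum_{v'}W_{vv'}\xi_{vv'}f_{v'}$, or the same with $\sigma\zeta$;
4. $f\mapsto(\mathsf S_Wf)_v:=\sum_{v'}W_{vv'}(g_{v'}g_{v'}^\top-I)f_v$.

We write $(\mathsf C_Wf)_v=\sum_{v'}W_{vv'}\langle g_v,f_{v'}\rangle g_{v'}$, which is a case of operation 2.

By induction, $f_v$ is a sum over the labelings of a tree rooted at $v$. Each summand is a product of kernels, bounded node weights, and a chain of links. The chain starts at the root, visits each node once, and ends in a vector $\Gamma g$. In operation 2, the new chain is that of $f$, followed by that of $f'$ reversed, followed by that of $f''$.

Give a diagram field with $u$ centered nodes and $b$ noise links the *cost* $\delta^u\Theta_0^b$. Extend the cost to deterministic linear combinations by summing with absolute coefficients. A *thin matrix* is a sum of products $FF'^\top$, and its cost is the sum of the products of their costs.

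Forming $F_1F_2^\top F_3$ multiplies costs. Inserting an entrywise product with $w_\theta$ adds a factor $K$. Multiplying a field by $w_\theta\circ\xi$ adds a factor $K\Theta_0$. By (A.1), a core operation adds a factor of at most $2\varepsilon$.

Define
$$\|F\|_{\rm loc}^2=\max_v\Big\|\sum_{v'}(P_1)_{vv'}f_{v'}f_{v'}^*\Big\| .$$
For any fields $F,F'$ on opposite sides,
$$\|F\|\le\sqrt K\|F\|_{\rm loc},\qquad \|FF'^\top\|_\Omega\le\sqrt K\|F\|_{\rm loc}\|F'\|_{\rm F}.\tag{B.2}$$

**Lemma B.2.** Fix $\theta$, an admissible $W$, a field $F$ and a thin matrix $X$. Suppose $F$ and $X$ are built from diagram fields with at most $\ell$ nodes. With high probability,
$$\|F\|_{\rm loc}\le C\operatorname{cost}F,\qquad \|X\|+\|w_\theta\circ X\|\le CK\operatorname{cost}X,$$
$$\|w_\theta\circ\xi\|+\|w_\theta\circ\sigma\zeta\|\le CK\Theta_0,\qquad \|\mathsf S_W\|\le C\delta .$$
In particular, $\|\Sigma_A-I\|$ and $\|\Sigma_B-I\|$ are at most $C\delta$.

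*Proof.* By Minkowski's inequality in $L^{2q}$, it suffices to treat single diagrams. Bound the $2q$-th power of each norm by a trace.

For $\|F\|_{\rm loc}$, the tree has an unlisted root with $q$ children, each carrying two copies of the field. For $\mathsf S_W$, the root has $2q$ centered children. For the remaining norms we get a cycle of length $2q$, with fields or noise links attached. Bounding one kernel of the cycle by $1$ leaves a tree.

In every case the chains join into one cyclic list, and $\nu\le4q\ell$. Lemma B.1 bounds the $L^{2q}$ norm by $N^{3/(2q)}(1+\delta)^{2\ell}\le C$ times the cost, with a factor $K$ when $w_\theta$ is present. Markov's inequality finishes the proof. ∎

### B.3 The linearized problem

For a pair of fields $f=(F,F')$, put $\mathsf Df=FB^\top+AF'^\top$. The range of $\mathsf D$ is $\mathbb T$, and $\mathsf D^*Y=(YB,Y^\top A)$. Moreover,
$$\mathsf D^*w_\theta\mathsf D=\deg\cdot(I+\mathsf S_{P_\theta}+\mathsf C_{P_\theta}).$$
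Let $\mathsf H_\theta=P_{\mathbb T}w_\theta P_{\mathbb T}$, acting on $\mathbb T$.

**Lemma B.3.** For fixed $\theta$, the following hold with high probability.

(a) The spectrum of $\mathsf H_\theta$ lies in $[1/(6K^2),4K]$.

(b) For every $Y$,
$$\mathsf H_\theta^{-1}P_{\mathbb T}Y=\mathsf D\sum_{j\ge0}2^{-j-1}(I-\mathsf S_{P_\theta}-\mathsf C_{P_\theta})^j\deg^{-1}\mathsf D^*Y.$$
The tail after $m'$ terms is at most $N^Ce^{-cm'/K^3}\|Y\|_{\rm F}$.

(c) The matrix $h=\mathsf H_0^{-1}(UV^\top)$ satisfies $\|w\circ h-UV^\top\|\le1-1/(5K)$.

*Proof.* We have $(P-J)^k=P^k-J^k$. Submultiplicativity and Assumption 2.1 show that $(P-J)^k/(8\cdot2^{-k/K})$ is admissible.

Consider the traces of the $2q$-th powers of $\mathsf C_{P-J}$, acting on all vector-valued functions on $\mathsf V$, and of the dilation of $(w-1)\circ AB^\top$. Both are sums over a cycle with kernels $P-J$. The first has two lists, formed by the even and the odd nodes. The second has one list.

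Expand each $gg^\top$ as $I+(gg^\top-I)$ and sum out the nodes carrying $I$. A term with $j$ centered nodes becomes a cycle with $j$ powers of $P-J$, of total exponent $2q$. By Lemma B.1, both expected traces are at most
$$8N^3\big(2^{-1/K}(1+16\delta)\big)^{2q}.$$
Since $2^{-1/K}\le1-1/(2K)$, with high probability
$$\|\mathsf C_{P-J}\|,\ \|(w-1)\circ AB^\top\|\le1-\frac1{4K}.\tag{B.3}$$

Every $Z\in\mathbb T$ equals $\mathsf Df$ for some $f$ with $A^\top F=0$. For this $f$ we have $\langle f,\mathsf C_Jf\rangle=0$ and $\|Z\|_{\rm F}^2=(1+O(\delta))\|f\|^2$. By (B.3),
$$\frac{\|f\|^2}{5K}\le[Z,w\circ Z]\le3\|f\|^2 .$$
Since $w/K\le w_\theta\le Kw$, part (a) follows.

The operator $I+\mathsf S_{P_\theta}+\mathsf C_{P_\theta}$ is self-adjoint for the $\deg$-weighted inner product, and its kernel is $\ker\mathsf D$. The preceding lower bound puts its nonzero spectrum above $1/(5K^3)$. By Cauchy–Schwarz its norm is at most $2(1+\|\mathsf S_{P_\theta}\|)\le3$. The vector $\deg^{-1}\mathsf D^*Y$ is orthogonal to its kernel. This proves (b).

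For (c), apply (b) with $\theta=0$ to $Y=UV^\top-w\circ AB^\top$. The result is $h-AB^\top$. Here
$$\mathsf D^*Y=\big(A\Sigma_A^{-1/2}\Sigma_B^{1/2},\ B\Sigma_B^{-1/2}\Sigma_A^{1/2}\big)-(I+\mathsf S_P)g .$$
Cut the binomial series for the square roots after $m'$ terms. Every remaining diagram contains a centered node, and the total cost is $O(\delta)$.

The operator $\frac12(I-\mathsf S_P-\mathsf C_P)$ multiplies costs by at most $1+\delta/2$. So the truncated series has cost $O(m'\delta)$, and Lemma B.2 gives
$$\|w\circ(h-AB^\top)\|\le CKm'\delta.$$
The truncation errors are negligible. Combine this bound with (B.3) and $\|AB^\top-UV^\top\|\le C\delta$. ∎

The *truncation* of an expression will mean the result of cutting the series in (b), and the binomial series in $U$ and $V$, after $m'$ terms. After truncation, $U$ and $V$ have cost at most $2$. The operation $\mathsf H_\theta^{-1}P_{\mathbb T}$ then produces a thin matrix, adds $O(m')$ nodes, and multiplies costs by at most $\Theta$.

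## Appendix C. Proof of Theorem 3.1

The proof has three steps. We construct a branch of stationary points, show that the algorithm follows it, and find its distribution.

### Step 1: Construction of the stationary points

Let $e=\xi+\mathrm i\tau\zeta$. Introduce a complex parameter $z$ multiplying each core operation. Put $\Delta=Z+Q(zZ)/z$ and
$$\Psi(Z)=(I+Q'(zZ))^*\big[w_\theta\circ(e-\Delta)-\mu_\theta\operatorname{sgn}(T+z\Delta)\big]\in\mathbb T ,$$
where $*$ denotes the adjoint for $[\cdot,\cdot]$.

At $z=1$, the equation $\Psi(Z)=0$ is the stationarity condition in steps 2 and 3 of the algorithm, for $X=T+\Delta$. It has a unique formal solution $\sum_kz^kZ_k$, with
$$Z_0=\mathsf H_\theta^{-1}P_{\mathbb T}(w_\theta\circ e-\mu_\theta UV^\top).$$
At $\theta=1$, each $Z_k$ is a homogeneous polynomial of degree $k+1$ in $e$.

**Lemma C.1.** There is $\varrho=1/(\Theta\varepsilon)$ such that the following holds with probability at least $1-1/N$. For all $\theta\in[0,1]$, $\tau\in[0,8\sigma]$ and $|z|\le\varrho$, the formal series converges to a solution. This solution is continuous in $(\theta,\tau)$, is locally holomorphic in $(z,e)$, and satisfies
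$$\|Z\|+\|Z_{21}\|_{\rm loc}+\|Z_{12}^\top\|_{\rm loc}+\|w_\theta\circ\Delta\|\le\Theta,\tag{C.1}$$
$$\|\partial_Z\Psi+\mathsf H_\theta\|\le\frac1{12K^2},\qquad \|Q'(zZ)\dot Z\|_\Omega\le\frac{\|\dot Z\|_{\rm F}}{10K}.\tag{C.2}$$

The proof is in Section C.1. Work on this event from now on.

### Step 2: The algorithm follows this branch

Take $\theta=\tau=0$ and $z=1$, and let $X=T+\Delta$. This matrix is real and lies in $\mathfrak M_r$.

We have $Z_0=\xi_1-\mu h$, where $\xi_1=\mathsf H_0^{-1}P_{\mathbb T}(w\circ\xi)$. By Lemma B.2, $\|w\circ(\xi-\xi_1)\|$ is at most a power of $KL$ that does not depend on $C_1$. Choose $C_1$ so that this is at most $\mu/(20K)$.

The Schwarz lemma in $z$, together with (C.1) and (A.3), gives
$$\|w\circ(\Delta-Z_0)\|+\|\operatorname{sgn}X-UV^\top\|\le\Theta\varepsilon .$$
Lemma B.3(c) now yields
$$\big\|\mu^{-1}w\circ(Y-X)-\operatorname{sgn}X\big\|\le1-\frac1{5K}+\frac1{20K}+\Theta\varepsilon<1 .$$
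Since $\Psi=0$, the matrix inside the norm is orthogonal to the tangent space at $X$. Thus $\mu^{-1}w\circ(Y-X)$ is a subgradient of the nuclear norm at $X$, and $X$ solves the convex program.

Any other solution agrees with $X$ on $\Omega$. By the strict inequality, it differs from $X$ by a tangent vector $\dot Z+Q'(Z)\dot Z$. Lemma B.3(a) and (C.2) force $\dot Z=0$. So the solution is unique.

The whole branch lies within operator distance $\Theta$ of $T$, while the nonzero singular values of $T$ are at least $1/(2\varepsilon)$. It therefore lies in the chart centered at the convex solution. The change of chart and its inverse have derivatives of norm at most $2$.

In this computable chart, the inverse Jacobian along the branch has norm at most $\Theta$. The second derivatives and the parameter derivatives are at most $N^C$. Newton continuation with steps $N^{-C}$ consequently follows the branch. Apart from the existence of $\widehat\sigma$, which is shown next, this proves (a).

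### Step 3: Normal approximation

Set $\theta=1$ and condition on $A,B$. Outside a set of factors of vanishing probability, the event of Lemma C.1 has conditional probability tending to one. Derivatives in $e$ are measured with respect to $\|\cdot\|_\Omega$.

**Lemma C.2.** Let $e=\xi+\mathrm i\sigma\zeta$ and $\Xi(z,e)=\sum_{k\ge0}z^k\Xi_k(e)$. Assume that each $\Xi_k$ is a Hilbert-space-valued homogeneous holomorphic polynomial, of degree between $1$ and $k+2$.

Suppose that, on an event $\mathcal E$ of probability at least $1/2$, $\Xi$ is locally holomorphic in $(z,e)$ for $|z|\le\varrho'$ and satisfies there
$$\|\partial_e\Xi\|_{\rm HS}\le t,\qquad \|\Xi\|\le N^Ct,$$
where $t$ is nonrandom. Then on $\mathcal E$, outside an event of probability $1/L$,
$$\sup_{|z|\le\varrho'/(Cm)}\|\Xi\|\le\Theta\, t\,\sigma/\sqrt n .$$

The proof is in Section C.2. Differentiating $\Psi=0$ and using (C.2) gives
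$$\|\partial_eZ[\dot e]\|_{\rm F}\le\Theta\|\dot e\|_\Omega\qquad(|z|\le\varrho).\tag{C.3}$$

*The noise level.* Write $\mathrm{RSS}/n=[e,e]_\Omega+\chi$, where $\chi=[\Delta,\Delta]_\Omega-2[\Delta,e]_\Omega$. Stationarity gives $\partial_e\chi[\dot e]=-2[\Delta,\dot e]_\Omega$. By (B.2), (C.1) and Lemma B.3(a),
$$\|\Delta\|_\Omega\le\Theta\sqrt R=\Theta\eta\sigma=o(\sigma).$$
Lemma C.2 shows that $\chi=o_P(\sigma^2/\sqrt n)$ at $\tau=\sigma$.

Hence $\psi(\tau)=n^{-1}\operatorname{Re}\mathrm{RSS}_\tau(\mathcal X_\tau)$ satisfies $\psi(\sigma)=O_P(\sigma^2/\sqrt n)$. Also, uniformly on $[\sigma/8,8\sigma]$,
$$\psi'(\tau)=-2\tau\|\zeta\|_\Omega^2+o_P(\sigma).$$
So the root exists, is unique, and satisfies $\widehat\sigma-\sigma=O_P(\sigma/\sqrt n)$. It is enough to locate it on the continuation grid.

*Alignment.* Put $\kappa_M=\|P_{\mathbb T}M\|_{\rm F}$. The nonnegative Gaussian quadratic form $\|A^\top M\|_{\rm F}^2$ has mean $(r/d_1)\|M\|_{\rm F}^2$. By the small-ball inequality (C.7) below, with probability $1-O(1/L)$,
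$$\sqrt{r/d}\,\|M\|_{\rm F}\le L\kappa_M.\tag{C.4}$$

*The gradient of the linear form.* Let $\phi(z,e)=[M,\Delta]$ and $\mathsf LZ=(MZ_{12}^\top,\ Z_{21}^\top M)$. Computing one frequency at a time gives $\|\mathsf L\|_{\rm HS}^2\le2r\|M\|_{\rm F}^2$. By (A.2) and (C.3),
$$\|\partial_e\phi\|\le\Theta\big(\kappa_M+|z|\varepsilon\|\mathsf LZ\|\big).\tag{C.5}$$

Apply Lemma C.2 to $\Xi=\mathsf LZ$, with $t=\Theta\|\mathsf L\|_{\rm HS}$. Use $\sigma/\sqrt n\le d^{-1/2}$ and (C.4). We get $\|\mathsf LZ\|\le\Theta\kappa_M$ at $\tau=\sigma$, on a disc of radius $1/(\Theta\varepsilon)$. By (C.3), this bound persists for $|\tau-\sigma|\le L\sigma/\sqrt n$.

For these $\tau$, (C.5) gives $\|\partial_e\phi\|\le\Theta\kappa_M$ on that disc. The Schwarz lemma then gives
$$\|\partial_e\phi(1,e)-\partial_e\phi(0,e)\|\le\Theta\varepsilon\kappa_M.\tag{C.6}$$

*Conclusion.* Apply Lemma C.2 to $\phi$, with $t=\Theta\kappa_M$, and then apply the Schwarz lemma. At $\tau=\sigma$ this gives
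$$|\phi(1,e)-\phi(0,e)|\le\Theta\varepsilon\,\kappa_M\,\sigma/\sqrt n .$$
By (C.6), the same bound holds at $\tau=\widehat\sigma$ with probability tending to one.

The matrix $\mathsf H_1^{-1}P_{\mathbb T}M$ is real, so for every $\tau$,
$$\operatorname{Re}\phi(0,e)=[\mathsf H_1^{-1}P_{\mathbb T}M,\ \xi]_\Omega .$$
Conditionally on the factors, this is exactly Gaussian, with variance
$$\frac{\sigma^2}n\,[P_{\mathbb T}M,\mathsf H_1^{-1}P_{\mathbb T}M]\ge\frac{\sigma^2\kappa_M^2}{4Kn}.$$
In the original units, this variance is $v_{\mathcal M}$. Since $\Theta\varepsilon\to0$, part (b) follows.

In the present units,
$$v_{\mathcal M}=\frac{\sigma^2}n\|\partial_e\phi(0,e)\|^2,\qquad \widehat v_{\mathcal M}=\frac{\widehat\sigma^2}n\|\partial_e\phi(1,e)\|^2\ \text{ at }\tau=\widehat\sigma .$$
So (C.6) proves (c). ∎

### C.1 Proof of Lemma C.1

First fix $(\theta,\tau)$.

*The coefficients.* By (A.2), (A.3) and the Neumann series for $G$,
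$$\Psi(Z)=P_{\mathbb T}(w_\theta\circ e)-\mu_\theta UV^\top-\mathsf H_\theta Z+\sum_{j\ge1}z^j\Psi_j(Z).$$
Each $\Psi_j$ is a sum of at most $C^j$ terms. Each term has $j$ core operations, at most $j+1$ copies of $Z$, and $O(j)$ other operations. The weight $w_\theta$ is applied only to $e$ or to a thin matrix.

Solving recursively and counting the recursion trees, $Z_k$ is a sum of at most $C^{k+1}$ compositions. Each has exactly $k$ core operations and $O(k+1)$ others. The same holds for the coefficient $\Delta_k$ of $\Delta$.

For $k\le m$, the truncations of $Z_k$ and $\Delta_k$ are therefore thin matrices with at most $\ell$ nodes and cost at most $\Theta(\Theta\varepsilon)^k$. With high probability, each operation has Frobenius norm at most $N^C$, or $N^C\varepsilon$ for a core operation. The truncation error is thus at most
$$\varepsilon^kN^{C(k+1)}e^{-cm'/K^3},$$
which is negligible by the choice of $C_3$. Lemma B.2 now bounds each norm in (C.1), evaluated on the $k$-th coefficient, by $\Theta(\Theta\varepsilon)^k$.

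*An approximate solution.* Put $Z^\circ(z)=\sum_{k\le m}z^kZ_k$. Choose $\varrho=1/(\Theta\varepsilon)$ so that these bounds sum geometrically on $|z|\le2\varrho$.

On this disc, $\Psi(Z^\circ(z))$ is holomorphic, is bounded by $N^C$, and vanishes to order $m+1$ at zero. Hence
$$\|\Psi(Z^\circ(z))\|_{\rm F}\le N^C2^{-m}\qquad(|z|\le\varrho).$$
Likewise, $\Delta(Z^\circ(z))$ differs from $\sum_{k\le m}z^k\Delta_k$ by at most $N^C2^{-m}$. So $Z^\circ$ satisfies (C.1).

*The Jacobian.* Suppose (C.1) holds and $|z|\varepsilon\Theta\le c$. By (A.2) and (B.2),
$$\|Q'(zZ)\dot Z\|_\Omega+\|Q'(zZ)\dot Z\|_{\rm F}\le\Theta|z|\varepsilon\|\dot Z\|_{\rm F}.$$
Every term of $Q''$ contains both of its arguments, so
$$\|Q''(zZ)(\dot Z,\ddot Z)\|_*\le C\varepsilon\|\dot Z\|_{\rm F}\|\ddot Z\|_{\rm F}.$$
The bracket in the definition of $\Psi$ has operator norm at most $\Theta$. The derivative of $\operatorname{sgn}$ is at most $C\varepsilon$. Differentiating $\Psi$ therefore gives
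$$\|\partial_Z\Psi+\mathsf H_\theta\|\le\Theta|z|\varepsilon .$$
After decreasing $\varrho$ by a factor $\Theta$, we obtain (C.2) with a margin of a factor two.

*The exact solution.* The inverse Jacobian at $Z^\circ$ is at most $12K^2$. The second derivative of $\Psi$ is at most $N^C$ on the unit Frobenius ball around $Z^\circ$. For large $C_2$, the chord iteration is therefore a contraction on a ball of radius $N^{-C}$.

It yields an exact solution within $N^C2^{-m}$ of $Z^\circ$. This solution is locally holomorphic in $(z,e)$ and satisfies (C.1) and (C.2). Its Taylor series is the unique formal solution.

*All parameters.* Take a union bound over a grid of $(\theta,\tau/\sigma)$ with mesh $N^{-C}$. The same contraction argument extends each solution to the neighboring parameter values. Two extensions to the same $(\theta,\tau)$ are holomorphic in $z$ and have the same Taylor series, so they coincide. ∎

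### C.2 Proof of Lemma C.2

We use the following inequality of Carbery and Wright [6, Theorem 8]. If $\pi$ is a real polynomial of degree at most $j$ in Gaussian variables, then
$$\mathbb P\big(|\pi|\le x\,\mathbb E|\pi|\big)\le Cj\,x^{1/j}.\tag{C.7}$$

On $\mathcal E$, Cauchy's estimate gives $\|\partial_e\Xi_k\|_{\rm HS}\le t\varrho'^{-k}$. The square of this norm is a real polynomial of degree at most $2k+2$. Since $\mathbb P(\mathcal E)\ge1/2$, (C.7) implies, for $k\le m$,
$$\mathbb E\|\partial_e\Xi_k\|_{\rm HS}^2\le(Cm)^{2k+2}t^2\varrho'^{-2k}.$$
The law of $e$ is invariant under multiplication by unit complex numbers, so $\mathbb E\Xi_k=0$. The Gaussian Poincaré inequality gives
$$\mathbb E\|\Xi_k\|\le(Cm)^{k+1}t\varrho'^{-k}\sigma/\sqrt n .$$
Multiply by $(\varrho'/2Cm)^k$, sum over $k\le m$, and apply Markov's inequality. On $\mathcal E$, the terms with $k>m$ contribute at most $N^Ct2^{-m}\le t\sigma/\sqrt n$. ∎

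## Appendix D. Proof of Theorem 3.2

Take $\theta=1$. Put $H=\mathsf D^*w_1\mathsf D$, $y=\mathsf D^*M$ and $f=\deg^{-1}y$. In the rescaled units,
$$v_{\mathcal M}=\frac{\sigma^2}n\langle y,H^+y\rangle .$$
The proof of Lemma B.3 gives $\|H^+\|\le5K^2$. The field $f$ is supported on the slices $i$ and $j$.

Let $f'$ be its part on slice $i$, and write $x_k=(i,k)$. A Gaussian tail bound at each frequency gives $\|\sum_kg_{x_k}g_{x_k}^\top\|\le CRL$ with probability tending to one. Hence, for $v\in\mathsf Y$,
$$|(\mathsf C_{P_1}f')_v|^2\le\frac{CRL}D\sum_k(P_1)_{vx_k}\langle f'_{x_k},g_v\rangle^2 .$$
Averaging over $v$ and using (B.2) gives
$$\|\mathsf C_{P_1}f'\|\le CK\sqrt L\,\eta\|f'\|\le\delta\|f'\| .$$
The same argument applies to slice $j$. Together with $\|\mathsf S_{P_1}\|\le C\delta$, this yields $\|y-Hf\|\le CK^2\delta\|y\|$.

Since $y$ lies in the range of $H$,
$$\langle y,H^+y\rangle=\langle y,f\rangle+O(K^4\delta\|y\|^2)=\big(1+O(K^5\delta)\big)\langle y,f\rangle ,$$
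and $K^5\delta\to0$. The degrees of the two slices are $d_1n_i/n$ and $d_2n^j/n$, so
$$\langle y,f\rangle=\frac{n\|MB\|_{\rm F}^2}{d_1n_i}+\frac{n\|A^\top M\|_{\rm F}^2}{d_2n^j}.$$
Replacing $A,B$ by $U,V$ changes this by a factor $1+O(\delta)$. Returning to the original units gives the first formula.

For a single entry,
$$\|\mathcal M\mathcal V\|_{\rm F}^2=(1+O(\delta))\frac{|g_{(j,0)}|^2}{d_2d_3},$$
and $|g_{(j,0)}|^2/R\to1$ in probability when $R\to\infty$. The term with $\mathcal U$ is handled in the same way. ∎
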